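\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=2.8cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\setlist[enumerate]{label={(\roman*)},topsep=3pt}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\Hi}{\mathcal{X}}
\newcommand{\Rr}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\J}{\mathcal{J}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\title{The order of the sets and the optimal rate of projection algorithms for subspaces in random position}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

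\begin{abstract}
Projection algorithms differ in the order in which they call the projectors: all at once in Pierra's product space, a coordinator followed by the other sets in the product space of reduced dimension, or one at a time. We determine what each order can achieve for affine subspaces in independent random position, with codimensions proportional to a dimension that tends to infinity. For any fixed number of rounds, the least error of any algorithm, possibly nonlinear and adaptive, is given exactly by a weighted count of the subsequences of its order. An explicit scheme of relaxed projections attains it. When the relative codimensions do not add up to one, we deduce the optimal rate of every frugal order. For three or more sets, the reduced order is strictly better than Pierra's, the best coordinator is the set of smallest dimension, and all cyclic orders share a still better rate. With high probability, stationary algorithms converge locally at these rates, up to an arbitrarily small loss, on smooth manifolds with such random tangent spaces.

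\paragraph{\small MSC\,2020:} 47J25 $\cdot$ 49M27 $\cdot$ 60B20 $\cdot$ 65K10 $\cdot$ 90C60
\end{abstract}

\section{Introduction}

Given closed sets $C_1,\ldots,C_r$ in a Euclidean space $\Hi$, consider the \emph{feasibility problem}
\begin{equation}\label{eq:FP}
\text{Find}\quad x\in C_1\cap C_2\cap\cdots\cap C_r.
\end{equation}
A projection algorithm accesses the sets through their individual projectors, and for $r\geq3$ it must decide in which order to call them. Methods derived from Pierra's reformulation in $\Hi^r$ \cite{Pierra} call all of them in parallel. Campoy's reformulation in $\Hi^{r-1}$ \cite{campoy21} singles out one set, the \emph{coordinator}, which alternates with the other $r-1$. Cyclic projections and the algorithms of Ryu \cite{ryu} and Malitsky--Tam \cite{MT21} visit the sets one after another. All these methods are \emph{frugal}: each projector is evaluated once per iteration. The number of vectors kept between iterations is known as the \emph{lifting}.

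Campoy \cite{campoy23} proved that the reduced reformulation preserves super-regularity, linear regularity and strong regularity, and obtained local linear convergence of the resulting generalized Douglas--Rachford methods \cite{DP18}. In his experiment the reduced method of averaged projections outperformed the classical one, by a margin that depended on the coordinator. He left open how the order of the sets affects the rate.

For two subspaces or manifolds, sharp rates and optimal parameters are known \cite{BBNPW14,FG21}, and there are lower bounds for projection queries on two subspaces \cite{Exch}. For more sets, cyclic and random orders have been separated in the worst case \cite{SY21}, and shuffled products of random projections have been studied by free probability \cite{DABR26}. Graph-based splitting methods on subspaces have been compared numerically \cite{ACLL26}, and their relaxation parameter is analyzed in \cite{AL26}. These results concern either two sets or particular iterations. They do not tell whether one order is better than another, or whether a different choice of coefficients would reverse the comparison.

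We answer this question for affine subspaces of $\Rr^n$ in independent, uniformly random position, with codimensions asymptotic to $c_in$, where $r$ and $0<c_i<1$ are fixed. Give the letter $i$ the weight $c_i/(1-c_i)$, and give a word the product of the weights of its letters. Let $\Gamma$ be the total weight of the distinct subsequences of the order that have no two equal consecutive letters. Our main result (Theorem~\ref{th:main}) states that, for a fixed number of rounds and $n\to\infty$, the least squared error with which any algorithm can locate the solution nearest to the starting point is
\[
\frac1\Gamma-\max\Big\{0,\,1-\sum_{i=1}^r c_i\Big\}.
\]
The algorithm may use unlimited memory and nonlinear operations, and may choose its order adaptively. If $\sum_ic_i>1$, the lower bound persists at the level of exponential rates for a number of rounds proportional to $n$. For $\sum_i c_i\neq1$ we draw the following consequences.
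\begin{enumerate}
\item The optimal rate of each frugal order solves an explicit scalar equation. For $r\geq3$, every coordinator strictly improves on Pierra's order, and coordinators are ranked by their codimension. Cyclic orders are strictly better still, and their optimal rate does not depend on the permutation (Theorem~\ref{th:frugal}).
\item Each of these rates is attained, up to an arbitrarily small loss and with high probability, by a stationary frugal algorithm that converges locally on $\mathcal C^2$ manifolds with random tangent spaces. For the reduced and cyclic orders it updates only $r-1$ stored vectors (Theorem~\ref{th:local}).
\item Cyclic orders are optimal among all orders when the $c_i$ are equal. For unequal $c_i$ with sum near one, frugality can cost a factor proportional to $r$ (Theorem~\ref{th:best}).
\end{enumerate}
We also prove that, on random subspaces of any fixed dimension, the smaller subspace is the stochastically better coordinator for the reduced averaged projections method of \cite{campoy23} itself (Theorem~\ref{th:RAP}).

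Several ingredients come from other areas. The random orientation model, and its phase transition at $\sum_ic_i=1$, are those of \cite{ALMT14,McT13}. The optimal scheme is an instance of expectation propagation \cite{Minka01}, whose two-factor version is orthogonal or vector approximate message passing \cite{MP17,RSF19}. We analyze it by the conditioning technique of \cite{FPRSS18,RSF19}, with a convexity argument replacing Lipschitz continuity so that nonconvex cones are covered. Optimality of message passing among first order methods was proved for other random models in \cite{CMW20}, and rotation invariance underlies the query lower bounds of \cite{CDLLN23,SER18}. To our knowledge, the matching lower bound for every order and the comparison of orders are new.

Section~\ref{sec:prelim} introduces the weight of an order and the probabilistic tools. The main result is proved in Section~\ref{sec:main} and applied in Section~\ref{sec:applic}. Section~\ref{sec:conc} discusses its limitations.

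\section{Preliminaries}\label{sec:prelim}

We work in $\Hi=\Rr^n$ and write $d_C$ and $P_C$ for the distance function and the projector of a closed set $C$. The integer $r\geq2$ and the numbers $c_1,\ldots,c_r\in{]0,1[}$ do not depend on $n$, and
\[
\tau_i:=\frac{c_i}{1-c_i},\qquad \sigma:=\sum_{i=1}^rc_i.
\]
We set $s_+:=\max\{s,0\}$. We write $a_t\asymp b_t$ if $a_t/b_t$ lies between two positive constants depending only on $c_1,\ldots,c_r$. An event holds \emph{with high probability} if its probability tends to one as $n\to\infty$. For random quantities, $o(1)$ refers to convergence in probability.

\subsection{Schedules}

\begin{definition}\label{def:schedule}
A \emph{schedule} is a sequence $\J=(J_1,\ldots,J_t)$ of nonempty subsets of $\{1,\ldots,r\}$, where $J_s$ lists the projectors called in parallel in round $s$. A word $w=i_1\cdots i_l$ is \emph{reduced} if its consecutive letters differ. It is \emph{contained} in $\J$ if $i_1\in J_{s_1},\ldots,i_l\in J_{s_l}$ for some $s_1<\cdots<s_l$. We put $\tau_w:=\tau_{i_1}\cdots\tau_{i_l}$ and
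\[
\Gamma(\J):=\sum_{w}\tau_w,\qquad e(\J):=\frac1{\Gamma(\J)}-(1-\sigma)_+ .
\]
The sum runs over the reduced words contained in $\J$, each counted once, including the empty word with weight $1$. We abbreviate $\Gamma_t:=\Gamma(J_1,\ldots,J_t)$ and $e_t:=e(J_1,\ldots,J_t)$.
\end{definition}

\begin{lemma}\label{lem:Gamma}
The following hold.
\begin{enumerate}
\item $\Gamma_t=1+\sum_{i}\gamma_{i,t}$, where $\gamma_{i,0}=0$, $\gamma_{i,t}=\gamma_{i,t-1}$ for $i\notin J_t$, and\label{G:rec}
\begin{equation}\label{eq:rec}
\gamma_{i,t}=\tau_i\Big(1+\sum_{j\neq i}\gamma_{j,t-1}\Big),\quad\forall i\in J_t.
\end{equation}
\item If $\J'$ has at most $T$ rounds, then $\Gamma(\J)\Gamma(\J')\leq(T+1)(1+\max_i\tau_i)\,\Gamma(\J,\J')$.\label{G:concat}
\item The numbers $\zeta_{i,t}:=c_i+(\sigma-1)\gamma_{i,t}$ are positive and satisfy\label{G:hom}
\begin{equation}\label{eq:hom}
\zeta_{i,t}=\tau_i\sum_{j\neq i}\zeta_{j,t-1},\quad\forall i\in J_t.
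\end{equation}
If $\sigma\neq1$ and $Z_t:=\sum_i\zeta_{i,t}$, then $\log Z_t$ has the sign of $\sigma-1$ and $e_t\asymp\exp(-|\log Z_t|)$.
\end{enumerate}
\end{lemma}
\begin{proof}
\ref{G:rec}: Let $\gamma_{i,t}$ be the weight of the words ending in $i$. For $i\in J_t$, these are obtained by appending $i$ to the reduced words contained in $(J_1,\ldots,J_{t-1})$ that do not end in $i$.

\ref{G:concat}: Concatenate a word of $\J$ with a word of $\J'$, deleting one letter if the two letters at the junction coincide. The result is a reduced word contained in $(\J,\J')$. Each word arises from at most $T+1$ pairs without deletion and at most $T+1$ pairs with deletion. A deletion divides the weight by some $\tau_i$.

\ref{G:hom}: Equation \eqref{eq:hom} follows from \eqref{eq:rec} and $\tau_i(1-c_i)=c_i$. It gives positivity because $\zeta_{i,0}=c_i$. Moreover, $Z_t=1+(\sigma-1)\Gamma_t$. If $\sigma>1$, then $Z_t\asymp\Gamma_t=1/e_t$. If $\sigma<1$, then $e_t=Z_t/\Gamma_t$ with $1\leq\Gamma_t<1/(1-\sigma)$.
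\end{proof}

\subsection{Random rotations}

\begin{fact}\label{fact:conc}
Let $\theta$ be uniform on the unit sphere of an $N$-dimensional Euclidean space and let $f\geq0$ be $1$-Lipschitz. There are absolute constants $K_1,K_2>0$ such that
\[
\Pb\big(|f(\theta)-(\Ex f(\theta)^2)^{1/2}|>\delta\big)\leq K_1\exp(-K_2N\delta^2),\quad\forall\delta>0.
\]
\end{fact}
\begin{proof}
See, e.g., \cite[Chapters 1 and 2]{Ledoux}.
\end{proof}

\begin{fact}\label{fact:cond}
Let a compact metrizable group act continuously on two Polish spaces, let $\omega$ be a random element of the first with invariant law, and let $\Phi$ be a measurable equivariant map into the second. Then the conditional law of $\omega$ given $\Phi(\omega)$ is almost surely invariant under the stabilizer of $\Phi(\omega)$.
\end{fact}
\begin{proof}
Write $\omega=g\omega_0$, where $\omega_0$ is a copy of $\omega$ and $g$ is an independent Haar element. Given these, let $h$ be Haar on the stabilizer of $\Phi(\omega_0)$. Then $ghg^{-1}$ is Haar on the stabilizer of $\Phi(\omega)$. It maps $\omega$ to $gh\omega_0$, which has the law of $\omega$ and the same image under $\Phi$.
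\end{proof}

The last fact combines strong asymptotic freeness with Haagerup's inequality \cite{H79,RX06}. It is needed only for Theorem~\ref{th:local}.

\begin{fact}\label{fact:norm}
Let $Q_1,\ldots,Q_r$ be the projectors onto independent uniformly random subspaces of $\Rr^n$ of dimensions $k_i$, with $k_i/n\to c_i$. Put $A_i:=\Id-Q_i/c_i$ and $A_w:=A_{i_1}\cdots A_{i_l}$ for $w=i_1\cdots i_l$. There is $K$, depending only on $c_1,\ldots,c_r$, such that any fixed real coefficients $\alpha_w$, indexed by the reduced words of length at most $l$, satisfy with high probability
\[
\Big\|\sum_w\alpha_wA_w\Big\|\leq K(l+1)^{3/2}\Big(\sum_w\alpha_w^2/\tau_w\Big)^{1/2}.
\]
\end{fact}
\begin{proof}
The norm of a fixed polynomial in the $Q_i$ converges to the norm of the same polynomial in free projections of traces $c_i$. See \cite{CM14} for the complex case. The real case follows from the strong asymptotic freeness of GOE and deterministic matrices \cite{FSW21}. Indeed, take disjoint off-diagonal $n\times k_i$ blocks $X_i$ of a normalized GOE matrix. The nonzero spectrum of $X_iX_i^T$ stays away from zero, so with high probability its range projector is a fixed continuous function of it.

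The free limit of $\sqrt{\tau_i}A_i$ acts on the Hilbert space with the reduced words as orthonormal basis. It equals $\ell_i+\ell_i^*+\beta_i\pi_i$. Here $\ell_i$ prepends $i$ to the words not starting with $i$ and kills the others, $\pi_i=\ell_i\ell_i^*$, and $\beta_i$ depends only on $c_i$. Expand a reduced product of length $m$. A factor $\ell_i^*$ or $\pi_i$ followed by $\ell_j$ or $\pi_j$, with $j\neq i$, gives zero. Only the $2m+1$ patterns $\ell\cdots\ell\,\ell^*\cdots\ell^*$ and $\ell\cdots\ell\,\pi\,\ell^*\cdots\ell^*$ survive.

Summed over the words of length $m$, each pattern has the form $\sum_{v,v'}\ell_vD_{v,v'}\ell_{v'}^*$. The partial isometries $\ell_v$ have mutually orthogonal ranges, and so do the $\ell_{v'}$. Its norm is therefore at most
\[
\Big(\sum_{v,v'}\|D_{v,v'}\|^2\Big)^{1/2}\leq\max_i\max\{1,|\beta_i|\}\Big(\sum_{|w|=m}\alpha_w^2/\tau_w\Big)^{1/2}.
\]
Summing over the patterns and over $m\leq l$, the Cauchy--Schwarz inequality gives the result.
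\end{proof}

\section{The optimal error under a given order}\label{sec:main}

We first describe the problems and the algorithms to be compared. Let $L_1,\ldots,L_r\subseteq\Hi$ be independent uniformly random linear subspaces of codimensions $k_i$, with $k_i/n\to c_i$, and let $Q_i:=\Id-P_{L_i}$. Let $x^*$ be an independent centered Gaussian vector with covariance $\Id/n$, so that $\|x^*\|\to1$. We consider \eqref{eq:FP} with
\begin{equation}\label{eq:model}
C_i:=x^*+L_i,\quad i=1,\ldots,r.
\end{equation}
The starting point is $x_0=0$, and $\bar x:=P_{\cap_iC_i}(0)$ is the solution nearest to it. Almost surely, $L:=\cap_iL_i$ has dimension $(n-\sum_ik_i)_+$. For large $n$, the solution is thus unique and equal to $x^*$ if $\sigma>1$. If $\sigma<1$, the family is strongly regular in the sense of \cite{campoy23}.

\begin{definition}\label{def:alg}
In round $t=1,2,\ldots$, an \emph{algorithm} selects a nonempty set $J_t\subseteq\{1,\ldots,r\}$ and one query point $y_i\in\Hi$ for each $i\in J_t$. It then receives the answers $P_{C_i}(y_i)$ and outputs a point $x_t$. Every choice is an arbitrary measurable function of the answers received so far and of an independent random seed. The algorithm may depend on $n$ and $k_1,\ldots,k_r$.
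\end{definition}

The usual projection algorithms only form linear combinations of their answers. Their iterates stay in $L^\perp$, so for them $\|x_t-\bar x\|$ is also the distance from $x_t$ to the feasible set.

The following scheme will turn out to be optimal. It stores points $u_0,\ldots,u_r\in\Hi$ and weights $\gamma_0,\ldots,\gamma_r\geq0$, of which $u_0$ and $\gamma_0$ never change. With $j$ ranging over $\{0,\ldots,r\}$, it reads
\begin{equation}\label{it:opt}
\begin{aligned}
&\text{for } t=1,2,\ldots:\\
&\left\lfloor\begin{array}{l}
\text{simultaneously for all } i\in J_t:\\
\left\lfloor\begin{array}{l}
y_i=\big(\sum_{j\neq i}\gamma_ju_j\big)\big/\sum_{j\neq i}\gamma_j,\\[2pt]
u_i\leftarrow y_i+\frac1{c_i}\big(P_{C_i}(y_i)-y_i\big),\\[2pt]
\gamma_i\leftarrow\tau_i\sum_{j\neq i}\gamma_j,
\end{array}\right.\\[2pt]
x_t=\big(\sum_{j}\gamma_ju_j\big)\big/\sum_{j}\gamma_j.
\end{array}\right.
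\end{aligned}
\end{equation}
We say that it is \emph{started at $x_0$} if initially $u_0=\cdots=u_r=x_0$, $\gamma_0=1$ and $\gamma_1=\cdots=\gamma_r=0$. The weights are then those of \eqref{eq:rec}. The analysis of \eqref{it:opt} requires neither linearity nor convexity of the sets.

\begin{lemma}\label{lem:upper}
For each $n$, let $K_1,\ldots,K_r\subseteq\Rr^n$ be nonempty closed cones with $\Ex\,d_{K_i}^2(\theta)\to c_i$, where $\theta$ is uniform on the unit sphere. Let $C_i=x^*+U_iK_i$, with independent Haar orthogonal matrices $U_i$, and evaluate $P_{C_i}$ through a fixed Borel selection of $P_{K_i}$. Suppose that $x_0-x^*$ is independent of the $U_i$ and $\|x_0-x^*\|\to1$. Then, for every fixed schedule, the scheme \eqref{it:opt} started at $x_0$ satisfies
\[
\|x_t-x^*\|^2=1/\Gamma_t+o(1).
\]
\end{lemma}
\begin{proof}
The scheme commutes with translations, so we take $x^*=0$. We reveal the matrices gradually, treating the updates of a round one by one. At each moment $U_i^T$ is known on an orthogonal sum $E_i=Y_i\oplus\Xi_i$, initially $\{0\}$. By Fact~\ref{fact:cond}, the $U_i$ are conditionally independent and uniform among the orthogonal maps compatible with this information. An update of $u_i$ takes two steps.
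\begin{itemize}
\item Choose a unit vector $a\perp E_i$ with $y_i\in E_i+\Rr a$ and reveal $U_i^Ta$. It is uniform on the sphere of $(U_i^TE_i)^\perp$. Add $a$ to $Y_i$. For the new value of $u_i$, the vector $U_i^Tu_i$ is now known.
\item Choose a unit vector $b\perp U_i^TE_i$ with $U_i^Tu_i\in U_i^TE_i+\Rr b$ and reveal $\xi:=U_ib$. It is uniform on the sphere of $E_i^\perp$. Add $\xi$ to $\Xi_i$, so that $u_i\in Y_i\oplus\Xi_i$.
\end{itemize}
Each revealed vector is conditionally uniform on a sphere of bounded codimension. Hence $x_0$ and all the vectors $\xi$, from all the sets, are asymptotically orthonormal. Likewise, the vectors $U_i^Ta$ can be coupled with independent centered Gaussian vectors of covariance $\Id/n$, up to errors of norm $o(1)$. Apply Fact~\ref{fact:conc} to $d_{K_i}$ at each fixed linear combination of them. Since $d_{K_i}$ is positively homogeneous and $1$-Lipschitz, we obtain
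\begin{equation}\label{eq:dvor}
d_{C_i}^2(y)=c_i\|y\|^2+o(1),\quad\text{uniformly for bounded } y \text{ with } d_{Y_i}(y)=o(1).
\end{equation}

We claim that every updated point satisfies
\begin{equation}\label{eq:claim}
d_{\Xi_i}(u_i)=o(1)\quad\text{and}\quad\|u_i\|^2=1/\gamma_i+o(1).
\end{equation}
Assume this for the previous rounds, and recall that a point $u_j$, $j\geq1$, has weight zero until it is updated. The query $y_i$ is within $o(1)$ of $\Rr x_0+\sum_{j\neq i}\Xi_j$. Asymptotic orthogonality then gives $\|y_i\|^2=1/\sum_{j\neq i}\gamma_j+o(1)$ and $P_{\Xi_i}(y_i)=o(1)$. Thus $d_{Y_i}(y_i)=o(1)$ after the first step.

Let $p$ be the selected projection of $y_i$, so that $c_iu_i=p-(1-c_i)y_i$, and set
\[
f(y):=\|y\|^2-d_{C_i}^2(y)=\max_{x\in C_i}\big(2\langle y,x\rangle-\|x\|^2\big).
\]
Then $f(y_i+h)\geq f(y_i)+2\langle p,h\rangle$ for all $h$. For bounded $h\in Y_i$, \eqref{eq:dvor} turns this into
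\[
2\langle c_iu_i,h\rangle\leq(1-c_i)\|h\|^2+o(1).
\]
Taking $h=P_{Y_i}(c_iu_i)$, which is bounded because $\|p\|\leq\|y_i\|$, we get $P_{Y_i}(u_i)=o(1)$. This is the first half of \eqref{eq:claim}. As $C_i$ is a cone, $\|p\|^2=\langle p,y_i\rangle=f(y_i)=(1-c_i)\|y_i\|^2+o(1)$. Hence $\|u_i\|^2=\|y_i\|^2/\tau_i+o(1)$, which is the second half.

Finally, \eqref{eq:claim} and asymptotic orthogonality give $\|x_t\|^2=(1+\sum_{i=1}^r\gamma_i)/\Gamma_t^2+o(1)=1/\Gamma_t+o(1)$.
\end{proof}

\begin{remark}
A set that is super-regular at $x^*$ is Clarke regular there \cite{LLM09}, so its blow-ups at $x^*$ converge to its tangent cone, which is convex \cite[Chapter~6]{RW98}. The two projectors then agree to first order at $x^*$. For super-regular sets with randomly rotated tangent cones, Lemma~\ref{lem:upper} therefore gives the limit of $\|x_t-x^*\|^2/\|x_0-x^*\|^2$ when first $x_0\to x^*$ along a fixed direction and then $n\to\infty$.
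\end{remark}

We return to the model \eqref{eq:model} and turn to the lower bound. Given an algorithm, let $V_t$ be the linear span of its queries, answers and outputs in the first $t$ rounds, with $V_0=\{0\}$. Set
\[
G_t:=1/d_{V_t}^2(x^*),\quad\text{so that}\quad\|x_t-x^*\|^2\geq1/G_t.
\]
The next lemma is the key step. The gain from a new call to $C_i$ is limited, through Bessel's inequality, by the gains already obtained from $C_i$. This is why the index $i$ is absent from the sum in \eqref{eq:rec}.

\begin{lemma}\label{lem:lower}
For every integer $T\geq1$ and $\varepsilon>0$ there is $\eta>0$ such that the following holds for all large $n$ and all algorithms. With probability at least $1-\exp(-\eta n)$,
\[
G_t\leq(1+\varepsilon)\,\Gamma(J_{s+1},\ldots,J_t)\,G_s,\quad\text{whenever } 0\leq s\leq\eta n \text{ and } s<t\leq s+T.
\]
\end{lemma}
\begin{proof}
We condition on the random seed. We build the current span $V$ one vector at a time. In each round we first add all the queries, then each normal vector $y_i-P_{C_i}(y_i)=Q_i(y_i-x^*)$, and finally the output. Adding a normal vector is an \emph{answer step}; the other steps are \emph{free}. A round has at most $2r+1$ steps.

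Let $W:=V+\Rr x^*$. While $x^*\notin V$, there is a unique $z\in W$ with $z\perp V$ and $\langle z,x^*\rangle=1$, and it satisfies $\|z\|=1/d_V(x^*)$. If $z'$ is the corresponding vector at any later step, uniqueness gives
\begin{equation}\label{eq:mart}
P_W(z')=z.
\end{equation}
Let $E_i$ be the span of the vectors $y-x^*$ and $Q_i(y-x^*)$, over all the queries $y$ to $C_i$ answered so far. Then $E_i\subseteq W$ and $Q_iE_i\subseteq E_i\cap V$. At every step we have two invariance properties.
\begin{enumerate}[label=(\alph*)]
\item Given the answers so far, the law of $(x^*,L_1,\ldots,L_r)$ is invariant under the orthogonal maps fixing $V$ pointwise.
\item Given these answers and $x^*$, the law of $(L_1,\ldots,L_r)$ is invariant under applying to each $L_i$ its own orthogonal map fixing $E_i$ pointwise.
\end{enumerate}
Both follow by induction from Fact~\ref{fact:cond}. Indeed, the next normal vector $Q_i(y_i-x^*)$ is equivariant under the group in (a), because $y_i\in V$. It is also equivariant under the subgroup in (b) whose $i$th factor fixes $y_i-x^*$.

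Fix a small $\delta>0$. We now define \emph{good} steps and bound their effect. A prime denotes the value just after the step, and constants in $O(\cdot)$ depend only on $T$ and $c_1,\ldots,c_r$.

\emph{Free steps.} If the new vector lies in $V$, nothing changes and the step is good. Otherwise let $v$ be its normalized component in $V^\perp$, and call the step good if $|\langle z,v\rangle|\leq\delta\|z\|$. In that case
\begin{equation}\label{eq:free}
\|z'\|^2\leq\|z\|^2/(1-\delta^2).
\end{equation}
The vector $v$ is determined by the previous answers. Given these, $z/\|z\|$ is uniform on the sphere of $V^\perp$, by (a).

\emph{Answer steps for $C_i$.} If $y_i-x^*\in E_i$, nothing changes; the step is good and we set $\mu:=0$. Otherwise let $a$ be the normalized component of $y_i-x^*$ in $E_i^\perp$, and set $\mu:=\langle z,a\rangle^2$. Then $a\in W$ and $V'=V+\Rr Q_ia$. As $E_i^\perp$ is invariant under $Q_i$, we can write
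\[
Q_ia=\beta a+\sqrt{\beta(1-\beta)}\,\xi,\quad\text{with } \beta=\|Q_ia\|^2,\ \ \|\xi\|=1,\ \ \xi\perp E_i+\Rr a.
\]
Put $\hat\tau:=\beta/(1-\beta)$, and call the step good if $|\hat\tau-\tau_i|\leq\delta$ and $\|P_W(\xi)\|\leq\delta$. By (b), $L_i\cap E_i^\perp$ is conditionally a uniformly random subspace of $E_i^\perp$, with codimension between $k_i-\dim E_i$ and $k_i$. Also, $\xi$ is uniform on the sphere of $(E_i+\Rr a)^\perp$.

In a good step $Q_ia\notin W$, so $x^*\notin V'$ and $W'=W+\Rr\xi$. From $z'\perp Q_ia$ and \eqref{eq:mart},
\begin{equation}\label{eq:two}
\langle z',a\rangle^2=\mu\quad\text{and}\quad\langle z',\xi\rangle^2=\hat\tau\mu.
\end{equation}
The vector $z'-z$ is parallel to $P_{W^\perp}(\xi)$, and so
$\sqrt{1-\delta^2}\,\|z'-z\|\leq|\langle z'-z,\xi\rangle|\leq\sqrt{\hat\tau\mu}+\delta\|z\|$.
Since $\mu\leq\|z\|^2$, we arrive at
\begin{equation}\label{eq:answer}
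\|z'\|^2\leq\|z\|^2+\tau_i\mu+O(\delta)\|z\|^2.
\end{equation}

\emph{All steps are good.} After $m$ steps, $\dim E_i\leq\dim W\leq m+1$. Apply Fact~\ref{fact:conc} to the conditional laws just described. There is $\kappa>0$, depending on $\delta$ and the $c_i$, such that for large $n$ each of the first $\kappa n$ steps is the first bad one with probability at most $\exp(-\kappa n)$. For small $\eta$, all the steps of the first $\eta n+T$ rounds are thus good with probability at least $1-\exp(-\eta n)$. We work on this event, where the remaining argument is deterministic.

\emph{The recursion.} Fix $s$. For $s\leq t\leq s+T$, let $M_{i,t}$ be the sum of $\mu/G_s$ over the answer steps for $C_i$ in rounds $s+1,\ldots,t$. By \eqref{eq:free} and \eqref{eq:answer}, $\|z\|^2=O(G_s)$ during these rounds, and
\begin{equation}\label{eq:Gt}
G_t/G_s\leq1+\sum_j\tau_jM_{j,t}+O(\delta).
\end{equation}
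Now let $t>s$ and $i\in J_t$. The vectors $a,\xi$ of the earlier answer steps for $C_i$, together with the vector $a$ of round $t$, are orthonormal. All of them belong to $W$ once the queries of round $t$ have been added, before any of its answers. By \eqref{eq:mart}, the inner product of $z$ with a vector does not change after that vector enters $W$. Bessel's inequality at that moment, with \eqref{eq:free} and \eqref{eq:two}, gives
\[
(M_{i,t}-M_{i,t-1})+(1+\tau_i)M_{i,t-1}\leq G_{t-1}/G_s+O(\delta).
\]
When we insert \eqref{eq:Gt} for $t-1$, the term $\tau_iM_{i,t-1}$ cancels and we are left with
\[
M_{i,t}\leq1+\sum_{j\neq i}\tau_jM_{j,t-1}+O(\delta).
\]
For $i\notin J_t$ we have $M_{i,t}=M_{i,t-1}$. By induction, $\tau_iM_{i,t}$ exceeds by at most $O(\delta)$ the weight \eqref{eq:rec} of the schedule $(J_{s+1},\ldots,J_t)$. Hence \eqref{eq:Gt} yields $G_t/G_s\leq\Gamma(J_{s+1},\ldots,J_t)+O(\delta)$. Since $\Gamma\geq1$, it suffices to take $\delta$ small.
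\end{proof}

We can now state the main result. If the algorithm is adaptive, $e_t$ refers to the schedule it actually follows.

\begin{theorem}[Optimal error for every order]\label{th:main}
In the model \eqref{eq:model}, the following hold.
\begin{enumerate}
\item For every fixed $t$ and $\varepsilon>0$, uniformly over all algorithms,\label{main:lower}
\[
\Pb\big(\|x_t-\bar x\|^2\geq e_t-\varepsilon\big)\to1\quad\text{as } n\to\infty.
\]
\item For every fixed schedule, \eqref{it:opt} started at $0$ satisfies $\|x_t-\bar x\|^2\to e_t$ in probability.\label{main:upper}
\item Suppose that $\sigma>1$. For every $\varepsilon>0$ there is $\eta>0$ such that, for all large $n$ and all algorithms, with probability at least $1-\exp(-\eta n)$,\label{main:long}
\[
\|x_t-\bar x\|^2\geq\eta\,(1+\varepsilon)^{-t}e_t,\quad\forall t\leq\eta n.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
We have $x^*=\bar x+P_L(x^*)$, and the sets $C_i=\bar x+L_i$ do not depend on $P_L(x^*)$. Given $\bar x$, the $L_i$ and the seed, the vector $P_L(x^*)$ is centered Gaussian with covariance $P_L/n$, while $x_t$ is determined. Therefore, uniformly over algorithms,
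\begin{equation}\label{eq:split}
\|x_t-x^*\|^2=\|x_t-\bar x\|^2+(1-\sigma)_++o(1)\big(1+\|x_t-\bar x\|\big).
\end{equation}

\ref{main:lower}: Lemma~\ref{lem:lower} with $s=0$, together with $G_0=\|x^*\|^{-2}\to1$, shows that $\|x_t-x^*\|^2\geq1/\Gamma_t-\varepsilon/2$ with high probability. If $\|x_t-\bar x\|\leq1$, we conclude by \eqref{eq:split}. Otherwise the inequality holds because $e_t\leq1$.

\ref{main:upper}: Apply Lemma~\ref{lem:upper} to linear subspaces $K_i$ of codimension $k_i$, and use \eqref{eq:split}.

\ref{main:long}: Here $\bar x=x^*$ and $e_t=1/\Gamma_t$. Choose $T$ so large that $D:=2(T+1)(1+\max_i\tau_i)\leq(1+\varepsilon)^T$. Cut the schedule into consecutive pieces of $T$ rounds, the last one possibly shorter. Apply Lemma~\ref{lem:lower}, with factor $2$, to each piece, and join the pieces by Lemma~\ref{lem:Gamma}\ref{G:concat}. This gives
\[
G_t\leq D^{\lceil t/T\rceil}\Gamma_tG_0\leq D(1+\varepsilon)^t\Gamma_tG_0.
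\]
Since $G_0\leq2$ outside an event of exponentially small probability, the claim follows after decreasing~$\eta$.
\end{proof}

\section{Application to projection algorithms}\label{sec:applic}

\subsection{Frugal orders}

A \emph{frugal order} is an ordered partition $(J_1,\ldots,J_q)$ of $\{1,\ldots,r\}$ into blocks, repeated periodically. One period is a \emph{sweep}. Pierra's reformulation has a single block. The reduced reformulation with coordinator $C_j$ has the block $\{j\}$ followed by its complement, and a cyclic order consists of singletons. By Theorem~\ref{th:main}, the optimal rate of such an order is the rate of decay of $\sqrt{e_t}$. To compute it, set
\[
b_i(\theta):=\frac{\tau_i}{\theta+\tau_i},\qquad f_s(\theta):=1+(\theta-1)\sum_{i\in J_s}b_i(\theta),\qquad\theta>0.
\]

\begin{theorem}[Optimal rate of a frugal order]\label{th:frugal}
Let $\sigma\neq1$. For every frugal order there is $\Theta>0$, with $\Theta-1$ of the sign of $\sigma-1$ and $\prod_sf_s(\Theta)=\Theta$, such that after $N$ sweeps
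\[
e_{Nq}\asymp\rho^{2N},\quad\text{where }\rho:=\min\{\Theta,1/\Theta\}^{1/2}.
\]
Moreover, the following hold.
\begin{enumerate}
\item For Pierra's order, the reduced order with coordinator $C_j$, and any cyclic order, respectively, $\Theta$ is the unique positive solution $\theta\neq1$ of\label{fr:eq}
\[
\sum_{i=1}^rb_i(\theta)=1,\qquad c_j+\sum_{i\neq j}b_i(\theta)=1,\qquad\prod_{i=1}^r\big(c_i+(1-c_i)\theta\big)=\theta^{r-1}.
\]
\item Permuting the blocks does not change $\rho$. Splitting a block strictly decreases it.\label{fr:blocks}
\item Let $r\geq3$, and denote the rates in \ref{fr:eq} by $\rho_{\rm par}$, $\rho_j$ and $\rho_{\rm cyc}$. Then, for all $j$ and $l$,\label{fr:coord}
\[
\rho_{\rm cyc}<\rho_j<\rho_{\rm par},\qquad\text{and}\qquad\rho_j<\rho_l\iff c_j>c_l.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Let $B(\theta)$ be the $r\times r$ matrix with zero diagonal whose entry $(i,j)$ is $\tau_i$ if $j$ lies in an earlier block than $i$, and $\tau_i/\theta$ otherwise. It is irreducible, so its Perron root is continuous and strictly decreasing in $\theta$. The root tends to $0$ as $\theta\to\infty$, since the limit matrix is nilpotent. It tends to $\infty$ as $\theta\to0$, since $B_{12}B_{21}\to\infty$. Let $\Theta$ be the value at which it equals one. Writing $c=(c_i)_i$, we have $(B(1)c)_i=c_i+(\sigma-1)\tau_i$, so $\Theta-1$ has the sign of $\sigma-1$.

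Let $\gamma>0$ satisfy $B(\Theta)\gamma=\gamma$ and $\sum_i\gamma_i=1$. If \eqref{eq:hom} is started from $\gamma$, each update multiplies the updated coordinate by $\Theta$. Thus $\gamma$ is a positive eigenvector, with eigenvalue $\Theta$, of the nonnegative matrix $M$ describing one sweep of \eqref{eq:hom}. Hence $Z_{Nq}\asymp\Theta^N$, and Lemma~\ref{lem:Gamma}\ref{G:hom} gives $e_{Nq}\asymp\rho^{2N}$.

Let $S_s$ be the sum of the coordinates after the $s$th block of this sweep, with $S_0=1$. For $i\in J_s$ we have $\Theta\gamma_i=\tau_i(S_{s-1}-\gamma_i)$. Therefore, with $\theta=\Theta$,
\begin{equation}\label{eq:eigvec}
\gamma_i=b_i(\theta)S_{s-1},\quad\forall i\in J_s,\qquad S_s=f_s(\theta)S_{s-1}.
\end{equation}
In particular, all the $f_s(\Theta)$ are positive and their product is $S_q=\Theta$.

Conversely, take any positive $\theta\neq1$ with $f_1(\theta),\ldots,f_{q-1}(\theta)>0$, and define $\gamma>0$ by \eqref{eq:eigvec} and $S_0=1$. Then $S_s-S_{s-1}=(\theta-1)\sum_{i\in J_s}\gamma_i$, so that
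\[
\sum_i\gamma_i=F(\theta):=\frac{\prod_sf_s(\theta)-1}{\theta-1}.
\]
For $i\in J_s$ we obtain
\[
(B(\theta)\gamma)_i=\frac{\tau_i}\theta\big(F(\theta)+S_{s-1}-1-\gamma_i\big)=\gamma_i+\frac{\tau_i}\theta\big(F(\theta)-1\big).
\]
By the Perron--Frobenius theorem,
\begin{equation}\label{eq:sign}
\Theta-\theta\text{ has the sign of }F(\theta)-1.
\end{equation}

\ref{fr:eq}: In all three orders the blocks before the last are singletons, and a singleton $J_s=\{i\}$ has $f_s(\theta)=\theta/(c_i+(1-c_i)\theta)>0$. So \eqref{eq:sign} applies to every positive $\theta\neq1$. The three equations are rearrangements of $F(\theta)=1$.

\ref{fr:blocks}: A permutation of the blocks preserves $F$ and the positivity of the factors $f_s(\Theta)$, so it preserves $\Theta$ by \eqref{eq:sign}. Splitting a block into two consecutive ones replaces some entries $\tau_i/\theta$ of $B(\theta)$ by $\tau_i$. This strictly increases the Perron root for $\theta>1$ and strictly decreases it for $\theta<1$. In both cases $\Theta$ moves away from $1$.

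\ref{fr:coord}: The first inequalities follow from \ref{fr:blocks}. For the coordinator $C_j$, the function $F$ is $F_j=b+(\theta-1)b_j(b-b_j)$, with $b:=\sum_ib_i$. Hence
\[
F_j-F_l=(\theta-1)(b_j-b_l)\sum_{i\neq j,l}b_i.
\]
Suppose that $c_j>c_l$, and evaluate at the root $\Theta_l$ of the coordinator $C_l$. Then $F_j(\Theta_l)-1$ has the sign of $\Theta_l-1$, and by \eqref{eq:sign} so does $\Theta_j-\Theta_l$. Thus $\rho_j<\rho_l$. If $c_j=c_l$, the rates coincide by symmetry.
\end{proof}

\subsection{Stationary algorithms with reduced lifting}

Theorem~\ref{th:main}\ref{main:upper} concerns finitely many rounds from a typical starting point. We now obtain the same rates for the whole sequence, in a fixed large dimension and from every nearby starting point. Fix a frugal order and choose the initial weights in \eqref{it:opt} as follows:
\begin{equation}\label{eq:weights}
\begin{cases}
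\gamma_0=0 \text{ and } \gamma_1,\ldots,\gamma_r \text{ given by \eqref{eq:eigvec} with } \theta=\Theta,&\text{if }\sigma>1,\\
\gamma_0=1-\sigma\text{ and }\gamma_i=c_i\text{ for } i=1,\ldots,r,&\text{if }\sigma<1.
\end{cases}
\end{equation}
A sweep multiplies all the weights by $\max\{\Theta,1\}$. Hence all sweeps have the same coefficients and define a frugal fixed point iteration on $(u_1,\ldots,u_r)$. If $\sigma<1$, it contains the constant vector $u_0$ as a parameter. When $J_1=\{j\}$, the old value of $u_j$ is never used in an update. The reduced and cyclic orders therefore have $(r-1)$-fold lifting.

\begin{theorem}[Local linear convergence at the optimal rate]\label{th:local}
Let $\sigma\neq1$, let $\rho$ be the rate of a frugal order, and let $\rho<\rho'<1$. With high probability, the subspaces $L_1,\ldots,L_r$ have the following property. Let $C_1,\ldots,C_r$ be any closed sets that are $\mathcal C^2$ manifolds around a common point $x^*$, with tangent spaces $L_1,\ldots,L_r$ there. If $u_0,\ldots,u_r$ are sufficiently close to $x^*$, then \eqref{it:opt} with the weights \eqref{eq:weights} satisfies
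\[
\|x_{Nq}-\hat x\|=O\big((\rho')^N\big)\quad\text{for some }\hat x\in\cap_{i=1}^rC_i.
\]
If the sets are affine subspaces, the convergence is global.
\end{theorem}
\begin{proof}
Near $x^*$, the projector $P_{C_i}$ is single-valued and $\mathcal C^1$, with derivative $\Id-Q_i$ at $x^*$ \cite{LM08}. For $u_0=x^*$, the sweep fixes $(x^*,\ldots,x^*)$. Let $\Lambda$ be its derivative there with respect to $(u_1,\ldots,u_r)$. In the variables $v_i:=\gamma_i(u_i-x^*)$, formed with the current weights, the linearized update is
\[
v_i\leftarrow\tau_iA_i\sum_{1\leq j\leq r,\ j\neq i}v_j,\qquad A_i=\Id-Q_i/c_i.
\]
This is a non-backtracking recursion, of the kind used in \cite{BC19}.

By induction, the coefficient of the initial $v_j$ in the current $v_i$ is $\sum_{w\in\Omega_{ij}}\tau_wA_w$ for a set $\Omega_{ij}$ of reduced words. Once $v_i$ has been updated, all these words start with $i$. Before that, $\Omega_{ii}$ consists of the empty word and the other $\Omega_{ij}$ are empty. For fixed $j$ the sets $\Omega_{ij}$ are thus disjoint, so an update never produces a word twice. The sums $\sum_{w\in\Omega_{ij}}\tau_w$ obey \eqref{eq:hom}. After $N$ sweeps they equal $(M^N)_{ij}=O(\Theta^N)$, and the words have length at most $Nq$.

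We apply Fact~\ref{fact:norm} with $\alpha_w=\tau_w$ on $\Omega_{ij}$ and return to the variables $u_i$. For each fixed $N$, with high probability,
\[
\|\Lambda^N\|\leq K'(N+1)^{3/2}\frac{\Theta^{N/2}}{\max\{\Theta,1\}^N}=K'(N+1)^{3/2}\rho^N,
\]
where $K'$ does not depend on $N$ or $n$. Choosing $N$ large, we see that with high probability the spectral radius of $\Lambda$ is less than $\rho'$.

On this event, $\Lambda$ has norm less than $\rho'$ for a suitable norm on $\Hi^r$. For $u_0$ close to $x^*$, the sweep is then a $\rho'$-contraction of a small ball around $(x^*,\ldots,x^*)$ into itself. For affine sets it is a contraction of the whole space. The iterates thus converge at rate $\rho'$ to its unique fixed point.

If $\sigma>1$, the sweep does not involve $u_0$, so this fixed point is $(x^*,\ldots,x^*)$. If $\sigma<1$, the weights are constant and add up to one. The weighted average $\hat x$ at the fixed point then satisfies $\hat x=(1-c_i)y_i+c_iu_i=P_{C_i}(y_i)\in C_i$ for every $i$.
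\end{proof}

\begin{example}
Let $r=3$ and $c_1=c_2=c_3=1/2$. Pierra's order, the reduced order and the cyclic order have $\Theta=2$, $\Theta=3$ and $\Theta=2+\sqrt5$, respectively. With $\varphi=(1+\sqrt5)/2$, the optimal cyclic algorithm is the two-term recurrence
\[
w_{t+1}=(2P_{C_{i_t}}-\Id)\big(\varphi^{-1}w_t+\varphi^{-2}w_{t-1}\big),\qquad i_t=1,2,3,1,2,3,\ldots
\]
For $(c_1,c_2,c_3)=(3/4,1/2,1/4)$, the coordinators $C_1$, $C_2$ and $C_3$ give $\Theta\approx4.52$, $\Theta\approx4.07$ and $\Theta=3$. Pierra's order gives $\Theta\approx2.28$, and the cyclic orders give $\Theta\approx5.51$.
\end{example}

\subsection{The best order}

We now drop frugality and count individual projections. Let
\[
g^*:=\limsup_{t\to\infty}\frac1t\max\log\frac1{e_t},
\]
where the maximum runs over all schedules of $t$ singletons. By Theorem~\ref{th:main}, this is the best exponent per projection for the squared error among all algorithms, adaptive ones included. By Theorem~\ref{th:frugal}, the best exponent of a frugal order is $g_{\rm cyc}:=|\log\Theta_{\rm cyc}|/r$.

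\begin{theorem}\label{th:best}
Let $\sigma\neq1$, and put $s_i:=\sqrt{c_i(1-c_i)}$.
\begin{enumerate}
\item If $c_1=\cdots=c_r$, then $g^*=g_{\rm cyc}$.\label{best:eq}
\item If $(c_1,\ldots,c_r)$ tends to a point of ${]0,1[}^r$ whose coordinates add up to one, then\label{best:sqrt}
\[
(1-o(1))\frac{|\sigma-1|}{(\sum_is_i)^2}\leq g^*\leq(2+o(1))\frac{|\sigma-1|}{(\sum_is_i)^2},\qquad g_{\rm cyc}=(2+o(1))\frac{|\sigma-1|}{r\sum_is_i^2}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
The function $\psi_i(h):=c_ih+\log(1-c_i+c_i\exp(-h))$ is strictly convex and $1$-Lipschitz, with $\psi_i(0)=\psi_i'(0)=0$ and $\psi_i''(0)=s_i^2$. So $\chi_i(h):=\psi_i(h)/|h|$ is strictly increasing in $|h|$ on each half-line. The cyclic equation in Theorem~\ref{th:frugal}\ref{fr:eq} reads
\begin{equation}\label{eq:cyc}
\sum_i\chi_i(\log\Theta_{\rm cyc})=|\sigma-1|.
\end{equation}

Take an optimal schedule of $t-r$ singletons and append one cyclic sweep, which cannot increase the error. Let $n_i\geq1$ be the number of calls to $C_i$ and let $H:=\log Z_t$. By Lemma~\ref{lem:Gamma}\ref{G:hom} and comparison with a cyclic order, $|H|\to\infty$ and $\limsup_t|H|/t=g^*$.

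If $C_i$ is called in round $m$, then \eqref{eq:hom} gives $\zeta_{i,m}=c_iZ_m$ and $(1-c_i)Z_m=Z_{m-1}-\zeta_{i,m-1}$. If round $m-1$ called $C_j$ with $j\neq i$, then $c_jZ_{m-1}\leq(1-c_i)Z_m\leq Z_{m-1}$. If it called $C_i$, then $Z_m=Z_{m-1}$. Hence $\log Z_m$ has bounded increments.

Let $Z^-$ be the value of $Z$ just after the previous call to $C_i$, or $Z^-=1$ if there was none, so that $\zeta_{i,m-1}=c_iZ^-$. With $h_m:=\log(Z_m/Z^-)$ we get
\[
\log(Z_m/Z_{m-1})=c_ih_m-\psi_i(h_m).
\]
The numbers $h_m$ belonging to a given set add up to $H+O(1)$, thanks to the final sweep. Summing over $m$ and using Jensen's inequality,
\begin{equation}\label{eq:jensen}
\sum_in_i\psi_i(H/n_i)\leq(\sigma-1)H+O(1).
\end{equation}

\ref{best:eq}: All the $\psi_i$ coincide, and the left side of \eqref{eq:jensen} is at least $t\psi_1(rH/t)$. Dividing by $|H|$ gives $\limsup_t r\chi_1(rH/t)\leq|\sigma-1|$. By \eqref{eq:cyc}, $rg^*\leq|\log\Theta_{\rm cyc}|$. The reverse inequality is clear.

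\ref{best:sqrt}: Dividing \eqref{eq:jensen} by $|H|$ gives $\limsup_t\sum_i\chi_i(H/n_i)\leq|\sigma-1|$. As $\sigma\to1$, this forces every $\limsup_t|H|/n_i$ to tend to zero. Now use $\chi_i(h)\sim s_i^2|h|/2$ as $h\to0$, and $\sum_is_i^2/n_i\geq(\sum_is_i)^2/t$, to obtain the upper bound. The same expansion in \eqref{eq:cyc} gives the formula for $g_{\rm cyc}$.

For the lower bound, draw the sets independently with probabilities $p_i:=s_i/\sum_js_j$. By the implicit function theorem, the equation
\[
\sum_i\frac{c_ip_i}{p_i+\lambda(1-c_i)}=1
\]
has a solution $\lambda=(1+o(1))(\sigma-1)/(\sum_is_i)^2$. Its summands $\zeta_i>0$ satisfy $p_i(\tau_i(1-\zeta_i)-\zeta_i)=\lambda\zeta_i$. They form an eigenvector, with eigenvalue $1+\lambda$, of the mean one-step matrix of \eqref{eq:hom}. Thus $\Ex Z_t\asymp(1+\lambda)^t$. Some schedule has $Z_t\geq\Ex Z_t$ and some has $Z_t\leq\Ex Z_t$, so $g^*\geq|\log(1+\lambda)|$ for either sign of $\sigma-1$.
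\end{proof}

\begin{remark}
Let $c_1$ and $c_2$ be close to $1/2$ and the other $c_i$ close to zero. For $\sigma$ sufficiently near one, \ref{best:sqrt} bounds $g^*/g_{\rm cyc}$ from below by a number arbitrarily close to $r/4$. On such problems every frugal order needs $\Omega(r)$ times more projections than the best order.
\end{remark}

\subsection{Reduced averaged projections}

The rule for choosing the coordinator also holds for the method tested in \cite{campoy23}, and here no limit in the dimension is needed. On linear subspaces, the reduced averaged projections method with coordinator $L_j$ is
\[
x_{t+1}=P_{L_j}\Big(\frac1{r-1}\sum_{i\neq j}P_{L_i}(x_t)\Big).
\]
On $L_j$ this is a positive semidefinite self-adjoint map that fixes $L$. Its rate is $\nu_j=1-\lambda_j/(r-1)$, where $\lambda_j$ is the $(\dim L+1)$th smallest eigenvalue of the quadratic form $\sum_id_{L_i}^2$ restricted to $L_j$. Likewise, classical averaged projections have rate $\nu_0=1-\lambda_0/r$, where $\lambda_0>0$ is the corresponding eigenvalue on $\Hi$.

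\begin{theorem}\label{th:RAP}
Let $L_1,\ldots,L_r\subseteq\Rr^n$ be independent uniformly random subspaces with fixed dimensions in $\{1,\ldots,n-1\}$. Then $\nu_j<\nu_0$ almost surely for $j=1,\ldots,r$. If $\dim L_j\leq\dim L_l$, then
\[
\Pb(\nu_j\leq s)\geq\Pb(\nu_l\leq s),\quad\forall s\in\Rr.
\]
\end{theorem}
\begin{proof}
The first assertion follows from $\lambda_j\geq\lambda_0>0$, by eigenvalue interlacing.

For the second, let $j\neq l$ and write $(L_j,L_l)=(UF,UF')$. Here $(F,F')$ has the law of $(L_j,L_l)$, $U$ is Haar, and they are independent of each other and of the remaining subspaces. The principal vectors of the pair provide an orthonormal basis $(a_m)$ of $F$ and an orthonormal family $(a'_m)$ in $F'$ with $P_{F'}(a_m)=\cos\theta_m\,a_m'$ and $P_F(a_m')=\cos\theta_m\,a_m$. Choose, measurably in $(F,F')$, an orthogonal map $R$ with $Ra_m=a_m'$. Then $RF\subseteq F'$ and $d_F(Rx)=d_{F'}(x)$ for all $x\in F$.

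Replace $(L_j,L_l)$ by $(\tilde L_j,\tilde L_l):=(URF,URF')$ and keep the other subspaces. Since $UR$ is Haar and independent of $(F,F')$, the new family has the same law as the old one. In particular, their intersections almost surely have the same dimension. Every $y\in\tilde L_j$ lies in $L_l$ and satisfies $d_{\tilde L_l}(y)=d_{L_j}(y)$. The quadratic forms of the two families therefore agree on $\tilde L_j\subseteq L_l$. Interlacing gives $\tilde\lambda_j\geq\lambda_l$, and $\tilde\lambda_j$ has the law of $\lambda_j$.
\end{proof}

\begin{remark}
The numbers $\nu_0$ and $\nu_j$ are the squared cosines of the Friedrichs angles in the corresponding product spaces. By \cite{BBNPW14}, the parallel Douglas--Rachford algorithms built on these spaces have rates $\sqrt{\nu_0}$ and $\sqrt{\nu_j}$, so Theorem~\ref{th:RAP} applies to them as well.
\end{remark}

\section{Conclusions}\label{sec:conc}

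For a fixed number of high-dimensional affine subspaces in independent random position, we computed the least error attainable under every order of the projectors and gave an algorithm attaining it. Away from $\sigma=1$, and for at least three sets, the reduced order is strictly better than Pierra's even when both are used optimally, and the smallest set should be the coordinator. Cyclic orders are the best frugal orders, and $(r-1)$-fold lifting suffices to reach their rate.

These are average-case results. They do not rank the coordinators of a prescribed problem, and they do not cover the signal compression experiment of \cite{campoy23}, whose sets are not independently oriented at the limit point. The lower bound is proved for subspaces, and particular cones may be easier. For $\sigma\leq1$ we proved it only for a fixed number of rounds. The exact value of $g^*$ for unequal codimensions remains open, as does the question of whether a periodic order always attains it.

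\begin{thebibliography}{99}
\setlength{\itemsep}{-2pt}

\bibitem{ALMT14} Amelunxen, D., Lotz, M., McCoy, M.B., Tropp, J.A.: Living on the edge: phase transitions in convex programs with random data. \emph{Inf. Inference} 3(3), 224--294 (2014)

\bibitem{Exch} An exchange law and the cost of unknown angles for Douglas--Rachford projection oracles. ArXiv preprint 2612.48343

\bibitem{ACLL26} Arag\'on-Artacho, F.J., Campoy, R., L\'opez-Larios, I., L\'opez-Pastor, C.: A comparative numerical study of graph-based splitting algorithms for linear subspaces. ArXiv preprint 2603.04231 (2026)

\bibitem{AL26} Arag\'on-Artacho, F.J., L\'opez-Pastor, C.: On the optimal relaxation parameter of graph-based splitting methods for subspaces. ArXiv preprint 2604.04206 (2026)

\bibitem{BBNPW14} Bauschke, H.H., Bello Cruz, J.Y., Nghia, T.T.A., Phan, H.M., Wang, X.: The rate of linear convergence of the Douglas--Rachford algorithm for subspaces is the cosine of the Friedrichs angle. \emph{J. Approx. Theory} 185, 63--79 (2014)

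\bibitem{BC19} Bordenave, C., Collins, B.: Eigenvalues of random lifts and polynomials of random permutation matrices. \emph{Ann. of Math.} 190(3), 811--875 (2019)

\bibitem{campoy21} Campoy, R.: A product space reformulation with reduced dimension for splitting algorithms. \emph{Comput. Optim. Appl.} 83(1), 319--348 (2022)

\bibitem{campoy23} Campoy, R.: Regularity of sets under a reformulation in a product space of reduced dimension. ArXiv preprint 2303.13146 (2023)

\bibitem{CMW20} Celentano, M., Montanari, A., Wu, Y.: The estimation error of general first order methods. In: \emph{Proc. COLT} (2020)

\bibitem{CDLLN23} Chewi, S., de Dios Pont, J., Li, J., Lu, C., Narayanan, S.: Query lower bounds for log-concave sampling. In: \emph{Proc. FOCS} (2023)

\bibitem{CM14} Collins, B., Male, C.: The strong asymptotic freeness of Haar and deterministic matrices. \emph{Ann. Sci. \'Ec. Norm. Sup\'er.} 47(1), 147--163 (2014)

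\bibitem{DP18} Dao, M.N., Phan, H.M.: Linear convergence of the generalized Douglas--Rachford algorithm for feasibility problems. \emph{J. Global Optim.} 72(3), 443--474 (2018)

\bibitem{DABR26} De Sa, C., Ahle, T.D., Bulatov, Y., R\'e, C.: Stochastic optimization under power-law spectra: tight bounds and shuffling analysis. ArXiv preprint 2609.36271 (2026)

\bibitem{FG21} F\"alt, M., Giselsson, P.: Generalized alternating projections on manifolds and convex sets. ArXiv preprint 2101.07286 (2021)

\bibitem{FSW21} Fan, Z., Sun, Y., Wang, Z.: Principal components in linear mixed models with general bulk. \emph{Ann. Statist.} 49(3), 1489--1513 (2021)

\bibitem{FPRSS18} Fletcher, A.K., Pandit, P., Rangan, S., Sarkar, S., Schniter, P.: Plug-in estimation in high-dimensional linear inverse problems: a rigorous analysis. In: \emph{Proc. NeurIPS} (2018)

\bibitem{H79} Haagerup, U.: An example of a non nuclear $C^*$-algebra, which has the metric approximation property. \emph{Invent. Math.} 50(3), 279--293 (1979)

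\bibitem{Ledoux} Ledoux, M.: \emph{The Concentration of Measure Phenomenon.} American Mathematical Society, Providence (2001)

\bibitem{LLM09} Lewis, A.S., Luke, D.R., Malick, J.: Local linear convergence for alternating and averaged nonconvex projections. \emph{Found. Comput. Math.} 9(4), 485--513 (2009)

\bibitem{LM08} Lewis, A.S., Malick, J.: Alternating projections on manifolds. \emph{Math. Oper. Res.} 33(1), 216--234 (2008)

\bibitem{MP17} Ma, J., Ping, L.: Orthogonal AMP. \emph{IEEE Access} 5, 2020--2033 (2017)

\bibitem{MT21} Malitsky, Y., Tam, M.K.: Resolvent splitting for sums of monotone operators with minimal lifting. \emph{Math. Program.} 201(1--2), 231--262 (2023)

\bibitem{McT13} McCoy, M.B., Tropp, J.A.: The achievable performance of convex demixing. ArXiv preprint 1309.7478 (2013)

\bibitem{Minka01} Minka, T.P.: Expectation propagation for approximate Bayesian inference. In: \emph{Proc. UAI} (2001)

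\bibitem{Pierra} Pierra, G.: Decomposition through formalization in a product space. \emph{Math. Program.} 28(1), 96--115 (1984)

\bibitem{RSF19} Rangan, S., Schniter, P., Fletcher, A.K.: Vector approximate message passing. \emph{IEEE Trans. Inform. Theory} 65(10), 6664--6684 (2019)

\bibitem{RX06} Ricard, \'E., Xu, Q.: Khintchine type inequalities for reduced free products and applications. \emph{J. Reine Angew. Math.} 599, 27--59 (2006)

\bibitem{RW98} Rockafellar, R.T., Wets, R.J.-B.: \emph{Variational Analysis.} Springer, Berlin (1998)

\bibitem{ryu} Ryu, E.K.: Uniqueness of DRS as the 2 operator resolvent-splitting and impossibility of 3 operator resolvent-splitting. \emph{Math. Program.} 182(1), 233--273 (2020)

\bibitem{SER18} Simchowitz, M., El Alaoui, A., Recht, B.: Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. In: \emph{Proc. STOC} (2018)

\bibitem{SY21} Sun, R., Ye, Y.: Worst-case complexity of cyclic coordinate descent: $O(n^2)$ gap with randomized version. \emph{Math. Program.} 185, 487--520 (2021)

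\end{thebibliography}
\end{document}
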